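# A Square-Root Law for Active Regression with Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active linear regression, the best points to label depend on the model, but the model can only be chosen after seeing labels. We determine the cost of this conflict, known as the active learning/model selection dilemma. When the correct model is known, $n$ labels give squared error of order $\sigma^2\rho/n$, where $\rho$ is its optimal design value. When it is hidden among $M$ arbitrary linear models, we show that the minimax error is $\sigma^2(\rho+\sqrt{M\rho})/n$ up to universal constants, for $\rho\ge1$ and $n$ above a burn-in. Designs fixed in advance can suffer $\sigma^2M\rho/n$. For nested models, two rounds attain $\sigma^2\rho/n$ regardless of $M$. Our general algorithm also satisfies an oracle inequality under arbitrary misspecification.

## 1 INTRODUCTION

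In active regression, a learner chooses which points of a pool to label, with the aim of predicting well on the whole pool. The problem is well understood for a single linear model, through optimal design (Pukelsheim, 2006; Chaudhuri et al., 2015) and importance sampling (Chen and Price, 2019; Gajjar et al., 2026). An optimal design replaces the dimension $d$ in the passive rate $\sigma^2d/n$ by an instance-dependent value $\rho\le d$. The gain can be large. For a histogram whose $i$-th bin has mass proportional to $i^{-2}$, we have $\rho=O(\log^2d)$.

Usually there are several candidate models, such as different polynomial degrees or pretrained representations. A design that is optimal for one can be useless for another. This conflict was studied by Hill et al. (1968), and it is called the active learning/model selection dilemma in machine learning (Sugiyama and Ogawa, 2003; Sugiyama and Rubens, 2008). How much of the gain from active learning survives when the model is unknown?

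Earlier answers are partial. Sugiyama and Ogawa (2003) treat trigonometric models, which share an optimal design. Läuter (1974), Sugiyama and Rubens (2008) and Huang et al. (2024) build one design for all candidates, and we show that any such design can lose a factor equal to the number of models $M$. Biswas and Chaudhuri (2002) give a sequential design for nested models that is efficient as $n\to\infty$ with the regression function fixed. That limit excludes the difficult functions, whose distance to a wrong model shrinks with $n$. Aggregation theory (Nemirovski, 2000; Tsybakov, 2003) gives uniform bounds, but for passively collected data. To our knowledge, no earlier uniform guarantee improves on the better of passive sampling and dividing the budget among designs.

### 1.1 Contribution and Outline

- In Section 3, we prove that every algorithm suffers error $\Omega(\sigma^2(\rho+\sqrt{M\rho})/n)$ on some family of $M$ models. Non-interactive algorithms suffer $\Omega(\sigma^2M\rho/n)$.
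- In Section 4, we give a two-round algorithm for nested models. On every nested family with $\rho\ge1$, it matches a learner who knows the correct model, up to a universal constant.
- In Section 5, we prove our main result: the rate $\sigma^2(\rho+\sqrt{M\rho})/n$ is attainable for arbitrary families, without logarithmic factors. Model selection is therefore free for up to order $\rho$ models, and in the worst case for no more.
- In Section 6, we drop the assumption that some model is correct, and compete with any list of designs and linear estimators.

## 2 PROBLEM SETTING

The learner knows a finite pool $\mathcal X$ and a distribution $\mu$ on it with full support. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A query at $x$ returns $f(x)+\xi$, where $f$ is unknown and $\xi$ is fresh, centered, $\sigma$-sub-Gaussian noise whose law may depend on $x$. The value $\sigma$ is known, and points may be queried repeatedly. After at most $n$ queries, the learner outputs $\hat f$ and suffers error $\|\hat f-f\|^2$. No bound on $f$ is assumed.

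**Definition 1 (Rounds).** An algorithm uses $r$ rounds if it submits its queries in $r$ batches, each chosen using only the labels of earlier batches and internal randomness. It is *non-interactive* if $r=1$.

**Definition 2 (Design value).** A *model* is a nonzero linear space $\mathcal H$ of functions on $\mathcal X$. Let $\phi$ be the feature map given by an orthonormal basis of $\mathcal H$. For a distribution $\lambda$ on $\mathcal X$, put $A_{\mathcal H}(\lambda)=\mathbb E_{\lambda}[\phi\phi^\top]$. Then
$$\rho(\mathcal H):=\min_\lambda\operatorname{tr}A_{\mathcal H}(\lambda)^{-1},$$
where singular matrices give $+\infty$. Taking $\lambda=\mu$ shows that $\rho(\mathcal H)\le\dim\mathcal H$.

**The Model Selection Problem.** The learner is given models $\mathcal H_1,\dots,\mathcal H_M$. Until Section 6, we assume that $f$ belongs to one of them, denoted $\mathcal H_\star$. We set $\rho_\star=\max\{1,\rho(\mathcal H_\star)\}$.

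**Additional Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|p|$ and $|p|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. We write $z\sim\mathrm{SG}(S)$ if $\mathbb Ee^{\langle u,z\rangle}\le e^{\langle u,Su\rangle/2}$ for all $u$. Such a $z$ is centered and has covariance at most $S$. In algorithms, lemmas and proofs, we rescale so that $\sigma=1$.

## 3 TOWARDS THE OPTIMAL ERROR RATE

Throughout this section, the noise is $\mathcal N(0,\sigma^2)$. We first record the classical fact that the design value limits even a learner who knows the model.

**Theorem 1.** *For every model $\mathcal H$ and every algorithm, there is $f\in\mathcal H$ such that $\|\hat f-f\|^2\ge c\sigma^2\rho(\mathcal H)/n$ with probability at least $0.3$.*

Uncertainty about the model adds a second term, however many rounds are used.

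**Theorem 2.** *For every $M\ge1$ and $\rho\ge1$, there are a pool and $M$ models, each of design value at most $\rho$, with the following property. For every $n$ and every algorithm, some $f\in\bigcup_m\mathcal H_m$ satisfies*
$$\|\hat f-f\|^2\ge c\,\sigma^2\,\frac{\rho+\sqrt{M\rho}}{n}$$
*with probability at least $0.3$.*

### 3.1 Failure of Standard Approaches

**Proposition 1.** *Fix $M\ge1$. In each case below, for every $n$ and every non-interactive algorithm, the stated error occurs with probability at least $0.3$ for some $m$ and some $f\in\mathcal H_m$.*

*(a) For every $\rho\ge1$, there are $M$ models of design value at most $\rho$ on which the error is at least $c\sigma^2M\rho/n$.*

*(b) There are $M$ nested models, all of design value at least $1$, on which the error is at least $c\sigma^2M\rho(\mathcal H_m)/n$.*

In particular, passive sampling and every fixed compromise between the optimal designs can lose a factor $M$.

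**Our Approaches.** We decide where to spend the budget before any model has been fitted accurately. The inner product of two independent residuals reveals the bias of a fit long before the fit itself is useful. This principle comes from quadratic functional estimation (Bickel and Ritov, 1988; Kong and Valiant, 2018), and Foster et al. (2019) use it for model selection in contextual bandits. We also use two techniques that Zhu et al. (2022) developed for best-arm identification. One is to index nested models by the richest model whose design value fits a doubling budget. The other is to validate a short list of pre-selected candidates.

These tools suffice for nested models. For general families, examining the models one at a time is too expensive. Our main new ingredient is a ridge aggregation step that discards half of the models and returns two candidates. For any given discarded model, one of the two is likely to be nearly as good.

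## 4 NESTED SETTING

We first need to turn a design into a list of queries. The next lemma uses the lower barrier of Batson et al. (2012), randomized in the manner of Chkifa and Dolbeault (2024).

**Lemma 1.** *Let $\nu$ be a distribution on $\mathcal X$, let $W$ be a model on which $\|\cdot\|_\nu$ is a norm, and let $N\ge12\dim W$. Without seeing labels, one can draw points $x_1,\dots,x_N$ and a linear map $T:\mathbb R^N\to W$ with the following properties. Here $Tf$ abbreviates $T(f(x_1),\dots,f(x_N))$.*

*(a) $Tw=w$ for all $w\in W$.*

*(b) $\|Ty\|_\nu^2\le6|y|^2/N$ for all $y\in\mathbb R^N$.*

*(c) $\mathbb E\|Tf-f\|_\nu^2\le7\min_{w\in W}\|w-f\|_\nu^2$ for every $f$.*

The procedure $\mathsf{FIT}(\nu,W,N)$ queries these points and applies $T$ to the labels.

The following rule selects among candidates with unknown means $g_i$. Candidate $i$ is observed with only a fraction $\pi_i$ of the budget, yet the guarantee involves its variance at the *full* budget.

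**Lemma 2 (Validation).** *Let $\pi_i>0$ be finitely many weights with $\sum_i\pi_i\le1$. Let $\hat g_i=g_i+z_i$, $\hat g_i'=g_i+z_i'$ and $y=f_0+z_0$. Suppose that, for each $i$, the vectors $z_i,z_i',z_0$ are independent and centered, with covariances at most $\Sigma_i/(n\pi_i)$, $\Sigma_i/(n\pi_i)$ and $I/n$. Define*
$$\tau_i=\operatorname{tr}\Sigma_i+\frac{\max\{1,\|\Sigma_i\|_{\rm op}\}}{\pi_i^{3}},\qquad \hat\imath\in\arg\min_i\Big\{\langle\hat g_i-y,\hat g_i'-y\rangle+\frac{1200\,\tau_i}{n}\Big\}.$$
*With probability at least $0.99$,*
$$\|g_{\hat\imath}-f_0\|^2+\tau_{\hat\imath}/n\le C\min_i\big\{\|g_i-f_0\|^2+\tau_i/n\big\}.$$

**Algorithm 1: Two-Round Strategy (Nested Models)**

1. Set $N=\lfloor n/4\rfloor$. Let $W$ be the largest model of dimension at most $N/12$.
2. For $0\le j\le\lceil\log_2\dim W\rceil$, let $U_j$ be the largest model inside $W$ with design value at most $2^j$. Skip $j$ if there is none. Let $\nu_j$ be the average of $\mu$ and an optimal design of $U_j$, and let $\Pi_j$ be the $L^2(\nu_j)$-projection onto $U_j$.
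3. Set $\pi_j=2^{-j/3}/5$ and $\nu=\sum_j\pi_j\nu_j+(1-\sum_j\pi_j)\mu$.
4. **Round 1.** Run $\mathsf{FIT}(\nu,W,N)$ three times independently, obtaining $h,h',y$. Select $\hat\jmath$ by Lemma 2, using $\hat g_j=\Pi_jh$, $\hat g_j'=\Pi_jh'$, $\Sigma_j=A_{U_j}(\nu_j)^{-1}$, and $N/12$ in place of $n$.
5. **Round 2.** Output $\Pi_{\hat\jmath}\,\mathsf{FIT}(\nu_{\hat\jmath},W,N)$.

**Theorem 3.** *Suppose $\mathcal H_1\subseteq\dots\subseteq\mathcal H_M$ and $n\ge48\dim\mathcal H_\star$. With probability at least $0.9$, Algorithm 1 satisfies $\|\hat f-f\|^2\le C\sigma^2\rho_\star/n$.*

This matches Theorem 1 whenever $\rho(\mathcal H_\star)\ge1$. Proposition 1(b) shows that the second round is necessary.

## 5 GENERAL SETTING

We treat a design together with its estimator as a single object.

**Definition 3 (Linear learner).** A linear learner of size $L$ consists of points $x_1,\dots,x_L$ and a linear map $T:\mathbb R^L\to L^2(\mu)$. Its *mean* is $g=Tf$, which is unknown. Its *covariance* is $\Sigma=L\,TT^*$, which is known.

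Running a learner *at effort* $t>0$ means averaging $\lceil t/L\rceil$ independent repetitions. This uses at most $t+L$ labels and returns
$$g+z,\qquad z\sim\mathrm{SG}(\Sigma/t).\tag{1}$$
Given $M$ learners of size at most $L$, we build two further kinds.

**Mixtures.** Let $p$ be a real vector with $\sum_mp_m=1$. Run each learner $m$ in its support at effort $t|p_m|/|p|_1$, and combine the outputs with weights $p_m$. This uses at most $t+L|\operatorname{supp}p|$ labels and satisfies (1) with
$$g_p=\sum_mp_mg_m,\qquad \Sigma_p=|p|_1\sum_m|p_m|\Sigma_m.\tag{2}$$

**The Reference Learner.** Let $W$ be the sum of the ranges of the $M$ learners, so that $D=\dim W\le ML$. Apply Lemma 1 once, with $\nu=\mu$ and $N=12D$, and call the mean of the resulting learner $f_0$. Its covariance is at most $6I$. A *reference sample of precision $t_0$* is a run at effort $6t_0$. It equals $f_0+z_0$ with $z_0\sim\mathrm{SG}(I/t_0)$. Such a sample is accurate in each fixed direction, although its total error may be very large.

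The subroutine rests on the following observation. Take at most $s$ learners, and suppose we could minimize $J(p)=\|g_p-f_0\|^2+s\eta|p|^2$ subject to $\sum_mp_m=1$. At the minimizer, every $m$ satisfies
$$J(p)=\langle g_m-f_0,g_p-f_0\rangle+s\eta p_m.$$
If $p_m^2\le2|p|^2/s$, Cauchy–Schwarz gives $J(p)\le\|g_m-f_0\|^2+2\eta$. The mixture can thus replace every learner of small weight, and fewer than $s/2$ learners remain. The difficulty is to do this when each $g_m$ is observed with squared error far above $\eta$.

**Algorithm 2: $\mathsf{HALVE}$**

*Input:* a nonempty set $S$ of learners, an integer $s\ge|S|$, parameters $\eta,\varepsilon$, an effort $t$, and two fresh reference samples $\tilde y,y$ of precision $t_0$.

1. Run each $m\in S$ three times at effort $t$, obtaining $\tilde g_m,\hat g_m,\hat g_m'$.
2. Set $r^2=\varepsilon\eta^2t_0$, choose $\hat m\in\arg\min_m\|\tilde g_m-\tilde y\|$, and let $F=\{m\in S:\|\tilde g_m-\tilde g_{\hat m}\|\le12r\}$.
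3. Over $p\in\mathbb R^F$ with $\sum_mp_m=1$, minimize
$$\Big\langle\sum_mp_m\hat g_m-y,\ \sum_mp_m\hat g_m'-y\Big\rangle+s\eta|p|^2.$$
If there is no unique minimizer, let $p$ be the coordinate vector $e_{\hat m}$.

*Output:* the candidates $e_{\hat m}$ and $p$, and the survivors $S'=\{m\in F:p_m^2>2|p|^2/s\}$.

By construction, $|S'|<s/2$.

**Lemma 3.** *Suppose each learner in $S$ satisfies (1) with $\operatorname{tr}\Sigma_m/t\le V$ and $\|\Sigma_m\|_{\rm op}/t\le v$. Put $v_0=1/t_0$. Suppose that $\varepsilon$ is below a small universal constant and*
$$v\le\varepsilon\eta,\qquad Vv\le\varepsilon s\eta^2,\qquad Vv_0\le\varepsilon\eta^2,\qquad v_0\log(2s/\varepsilon)\le\varepsilon\eta.\tag{3}$$
*Fix any $\star\in S$. With probability at least $1-C\varepsilon$, either $\star\in S'$, or one of the two candidates $q$ satisfies*
$$\|g_q-f_0\|^2+\eta|q|_1^2\le C\big(\|g_\star-f_0\|^2+\eta\big).$$

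The main algorithm calls $\mathsf{HALVE}$ repeatedly, as in sequential halving (Karnin et al., 2013). The total effort per phase decreases geometrically, so no logarithm is lost. It uses a small universal constant $\varepsilon_0$ and a large universal constant $K$, both fixed in Appendix D.2.

**Algorithm 3: Adaptive Strategy (General Models)**

*Input:* $M$ linear learners and a parameter $n$.

1. **Grouping.** Put learner $m$ in group $j=\lceil\log_2\max\{1,\operatorname{tr}\Sigma_m\}\rceil$. For each nonempty group, let $M_j$ be its size, and set $\rho_j=2^j$ and $R_j=\max\{\rho_j,\sqrt{M\rho_j}\}$. Let $s_j$ be the least power of two that is at least $M_j+M^2\rho_j^2/R_j^3$.
2. **Trimming.** Draw a reference sample $y_0$ of precision $n$. For $m$ in group $j$, let $Q_m$ project onto the eigenvectors of $\Sigma_m$ with eigenvalue above $\rho_j/R_j$. From now on, replace each output $\hat g$ of learner $m$ by $(I-Q_m)\hat g+Q_my_0$.
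3. **Selection.** In phase $k=0,1,\dots$, apply $\mathsf{HALVE}$ to the survivors of each group $j$ that still has any, with
$$s=s_j2^{-k},\quad\eta=KR_j/n,\quad\varepsilon=\varepsilon_02^{-k/8},\quad t=2^{3k/4}n/M,\quad t_0=2^{-k/4}n.$$
All groups share the two reference samples of a phase. Store both candidates, each with weight $\pi=2^{-(j+k)/6}/200$.
4. **Validation.** Run each stored mixture twice at effort $\pi n$, draw a reference sample of precision $n$, and select a mixture by Lemma 2.
5. Output a fresh run of the selected mixture at effort $n$.

The algorithm uses at most $C(n+ML\log(2M))$ labels. To meet a given budget, we call it with a small constant fraction of that budget. For a model $\mathcal H_m$, the input learner is the one given by Lemma 1 for an optimal design of $\mathcal H_m$, with $N=12\dim\mathcal H_m$.

**Theorem 4.** *Let $\mathcal H_1,\dots,\mathcal H_M$ be arbitrary models of dimension at most $d$, and let $n\ge CMd\log(2M)$. Using at most $n$ labels in $O(\log(2M))$ rounds, Algorithm 3 satisfies, with probability at least $0.9$,*
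$$\|\hat f-f\|^2\le C\,\sigma^2\,\frac{\rho_\star+\sqrt{M\rho_\star}}{n}.$$

This matches Theorem 2. The error depends only on $M$ and the design value of the correct model, however complex the other candidates are.

## 6 MODEL SELECTION WITH MISSPECIFICATION

We now let $f$ be arbitrary. We also allow arbitrary linear learners, such as ridge, kernel or importance-weighted regression, each with its own design. Under noise of variance $\sigma^2$, devoting all $n$ labels to learner $m$ gives expected error $\|g_m-f\|^2+\sigma^2\operatorname{tr}\Sigma_m/n$ when its size divides $n$. Algorithm 3 competes with the best of these values.

**Theorem 5.** *Consider $M$ linear learners of size at most $L$, and put $\bar\rho_m=\max\{1,\operatorname{tr}\Sigma_m\}$. Let $n\ge CML\log(2M)$. For every $f$, using at most $n$ labels in $O(\log(2M))$ rounds, Algorithm 3 satisfies, with probability at least $0.9$,*
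$$\|\hat f-f\|^2\le C\min_m\Big\{\|g_m-f\|^2+\sigma^2\,\frac{\bar\rho_m+\sqrt{M\bar\rho_m}}{n}\Big\}.$$

**Remark 1.** Theorems 3–5 hold with probability $1-\delta$ after replacing $n$ by $cn/\log(2/\delta)$ in their conditions and bounds. Run $O(\log(2/\delta))$ independent copies in parallel, and return the output with the smallest median distance to the others (Hsu and Sabato, 2016).

## 7 DISCUSSION

For $\rho\ge1$ and budgets above the burn-in, not knowing the model multiplies the error of active linear regression by $\Theta(1+\sqrt{M/\rho})$ in the worst case over families. For nested families, the factor is constant.

Some questions remain. We have not optimized the constants or the burn-in of Theorem 4, and our algorithms use a known noise bound. Theorem 2 concerns the hardest family, so an exact rate for each individual non-nested family is still open. We also do not know how many rounds the square-root law requires.

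## References

- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.
- A. Biswas and P. Chaudhuri. An efficient design for model discrimination and parameter estimation in linear models. *Biometrika*, 2002.
- K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
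- W. Hill, W. Hunter and D. Wichern. A joint design criterion for the dual problem of model discrimination and parameter estimation. *Technometrics*, 1968.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- S.-J. Huang, Y. Li, Y. Sun and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. *ICLR*, 2024.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- E. Läuter. Experimental design in a class of models. *Math. Operationsforsch. Statist.*, 1974.
- A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, 2000.
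- F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.
- M. Sugiyama and H. Ogawa. Active learning with model selection: simultaneous optimization of sample points and models for trigonometric polynomial models. *IEICE Trans. Inf. Syst.*, 2003.
- M. Sugiyama and N. Rubens. A batch ensemble approach to active learning with model selection. *Neural Networks*, 2008.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Zhu, J. Katz-Samuels and R. Nowak. Near instance optimal model selection for pure exploration linear bandits. *AISTATS*, 2022.

## A SUPPORTING MATERIALS

The first lemma follows the Gaussian comparison argument of Hsu et al. (2012).

**Lemma 4.** *Let $z\sim\mathrm{SG}(S)$ and $z'\sim\mathrm{SG}(S')$ be independent, where $S$ and $S'$ have trace at most $V$ and operator norm at most $v$. For $u>0$,*
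$$\mathbb P\big(\|z\|^2>2V+4vu\big)\le e^{-u},\qquad\mathbb P\big(|\langle z,z'\rangle|>2\sqrt{Vvu}+2vu\big)\le2e^{-u}.$$

*Proof.* Let $G$ be an independent standard Gaussian vector. For $0\le a\le1/(4v)$,
$$\mathbb Ee^{a\|z\|^2}=\mathbb Ee^{\sqrt{2a}\langle G,z\rangle}\le\mathbb Ee^{a\langle G,SG\rangle}=\det(I-2aS)^{-1/2}\le e^{2aV}.$$
Chernoff's bound with $a=1/(4v)$ gives the first claim.

The vector $S'^{1/2}z$ is sub-Gaussian with a matrix of trace at most $Vv$ and norm at most $v^2$. Applying the display to it gives, for $|a|\le1/(2v)$,
$$\mathbb Ee^{a\langle z,z'\rangle}\le\mathbb Ee^{a^2\|S'^{1/2}z\|^2/2}\le e^{a^2Vv}.$$
Take $a=\pm\min\{\sqrt{u/(Vv)},1/(2v)\}$. ∎

The second lemma is a version of Assouad's argument.

**Lemma 5.** *Let $\theta$ be uniform on $\{\pm h\}^d$. Suppose query $t$ returns $\mathcal N(a_t\theta_{i_t},1)$, where $(a_t,i_t)$ may be chosen adaptively and $\mathbb E\sum_ta_t^2\le n'$. If $h^2=d/(100n')$, then every estimator satisfies $|\hat\theta-\theta|^2\ge dh^2/10$ with probability at least $0.35$.*

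*Proof.* Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The chain rule gives
$$\mathrm{KL}(P_\theta,P_{\theta^i})=2h^2\,\mathbb E_\theta\sum_{t:i_t=i}a_t^2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\theta,P_{\theta^i})$ over $\theta$ and $i$ is at most $h\sqrt{n'/d}=0.1$. The expected fraction of wrong signs is therefore at least $0.45$. Hence this fraction is at least $0.1$ with probability at least $0.35$. Each wrong sign costs at least $h^2$. ∎

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Theorem 1

By projection, we may assume $\hat f\in\mathcal H$. Give the coefficients of $f$ the prior $\mathcal N(0,I)$. For any adaptive algorithm, the posterior is Gaussian with precision
$$I+\sum_t\phi(x_t)\phi(x_t)^\top=(n+1)A_{\mathcal H}(\lambda),\qquad\lambda=\frac{\mu+\sum_t\delta_{x_t}}{n+1}.$$
Its covariance $\Gamma$ thus has trace at least $\rho(\mathcal H)/(n+1)$.

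By Anderson's inequality, a ball of given radius has the largest Gaussian probability when centered at the mean. Chernoff's bound then gives
$$\mathbb P\big(\|\hat f-f\|^2\le\operatorname{tr}\Gamma/11\ \big|\ \text{data}\big)\le e^{1/2}\det\big(I+11\Gamma/\operatorname{tr}\Gamma\big)^{-1/2}\le\sqrt{e/12}<1/2.$$
Averaging over the data and the prior proves the claim. ∎

### B.2 Proof of Theorem 2

**Step 1: The instance.** Fix an integer $d\ge1$ and a real $0<a\le M$. The pool is $\{0,\dots,M\}\times\{1,\dots,d\}$. Row $0$ has mass $1/2$, every other row has mass $1/(2M)$, and mass is uniform within rows. For $m\ge1$ and $\theta\in\mathbb R^d$, define
$$f_{m,\theta}(0,i)=\theta_i,\qquad f_{m,\theta}(m,i)=\sqrt a\,\theta_i,\qquad f_{m,\theta}=0\text{ elsewhere}.$$
Let $\mathcal H_m=\{f_{m,\theta}:\theta\in\mathbb R^d\}$. Since $\|f_{m,\theta}\|^2\le|\theta|^2/d$, the uniform design on row $m$ shows that $\rho(\mathcal H_m)\le d/a$. Setting $\hat\theta_i=\hat f(0,i)$, we also have
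$$\|\hat f-f_{m,\theta}\|^2\ge|\hat\theta-\theta|^2/(2d).\tag{4}$$
Now choose $d=\lfloor\max\{\rho,\sqrt{M\rho}\}\rfloor$ and $a=d/\rho\le M$. Draw $\theta$ uniformly from $\{\pm h\}^d$ with $h^2=d/(100n)$.

**Step 2: Few models.** If $M<\rho$, then $a\le1$. Lemma 5 applies with $n'=n$ for any fixed $m$, and (4) gives error at least $d/(2000n)$.

**Step 3: Many models.** If $M\ge\rho$, then $ad\le M$. Let $P_{m,\theta}$ be the law of the interaction under $f_{m,\theta}$. Let $P_{0,\theta}$ be its law when row $0$ equals $\theta$ and all other rows vanish. By Lemma 5, the event $|\hat\theta-\theta|^2\ge dh^2/10$ has probability at least $0.35$ under $P_{0,\theta}$, on average over $\theta$.

Let $n_m$ count the queries to row $m$. For every $\theta$,
$$\frac1M\sum_{m=1}^M\mathrm{KL}(P_{0,\theta},P_{m,\theta})=\frac{ah^2}{2M}\sum_{m=1}^M\mathbb E_{0,\theta}\,n_m\le\frac{ad}{200M}\le\frac1{200}.$$
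The average total variation is at most $0.05$, so the event has probability at least $0.3$ under some $P_{m,\theta}$. The error is again at least $d/(2000n)$. Finally, $d\ge(\rho+\sqrt{M\rho})/4$. ∎

### B.3 Proof of Proposition 1

(a) Use the instance of Appendix B.2 with $a=M$ and $d=\lfloor M\rho\rfloor$. The law of the queries does not depend on $f$. Choose $m\ge1$ minimizing $\mathbb En_m$, so that $\mathbb E[n_0+an_m]\le n$. Lemma 5 and (4) give error at least $d/(2000n)$.

(b) Take $M$ disjoint blocks, where block $j$ has $M2^j$ points of equal mass and total mass $1/M$. Let $\mathcal H_j$ contain all functions supported on the first $j$ blocks. Minimizing $\sum_x\mu(x)/\lambda(x)$ over designs on those blocks gives
$$\rho(\mathcal H_j)=\Big(\sum_x\sqrt{\mu(x)}\Big)^2=\Big(\sum_{i=1}^j2^{i/2}\Big)^2\in[2^j,12\cdot2^j].$$
Some block $j$ receives at most $n/M$ queries in expectation. Apply Lemma 5 to functions supported on that block, with $d=M2^j$ and $n'=n/M$. With probability at least $0.35$, the error is at least $h^2/(10M)=M2^j/(1000n)$. ∎

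## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Lemma 1

Let $D=\dim W$, and let $\phi$ be a $\nu$-orthonormal feature map of $W$.

**Step 1: The barrier.** We choose points $x_i$ and weights $w_i\in(0,1]$ so that
$$B_i=(2D-i/3)I+\sum_{l\le i}w_l\phi(x_l)\phi(x_l)^\top$$
is positive definite with $\operatorname{tr}B_i^{-1}\le1/2$. This holds for $i=0$.

Given $B_i$, put $B=B_i-I/3$. Since $B_i\succeq2I$, we have $B\succeq\frac56B_i$ and $\operatorname{tr}B^{-1}\le1$. Moreover,
$$\operatorname{tr}B^{-1}-\operatorname{tr}B_i^{-1}=\tfrac13\operatorname{tr}(B^{-1}B_i^{-1})\le\tfrac13\operatorname{tr}B^{-2}.$$
Define
$$\Lambda(x)=\frac{3\,\phi(x)^\top B^{-2}\phi(x)}{\operatorname{tr}B^{-2}}-\phi(x)^\top B^{-1}\phi(x).$$
Then $\mathbb E_\nu\Lambda\ge2$, so $\mathbb E_\nu[\Lambda\mathbf 1\{\Lambda\ge1\}]\ge1$. Draw $x_{i+1}$ with probability proportional to $\nu\Lambda\mathbf 1\{\Lambda\ge1\}$, and set $w_{i+1}=1/\Lambda(x_{i+1})$.

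By the Sherman–Morrison formula, adding the new term to $B$ lowers the trace of its inverse by exactly $\frac13\operatorname{tr}B^{-2}$. This preserves the invariant. The construction also gives $\mathbb E[w_{i+1}h(x_{i+1})]\le\mathbb E_\nu h$ for all $h\ge0$.

**Step 2: Least squares.** Since $B_N\succ0$ and $N\ge12D$, we have $\sum_iw_i\phi(x_i)\phi(x_i)^\top\succeq(N/6)I$. Let $T$ be weighted least squares on $W$. Then (a) holds, and
$$\frac N6\|Ty\|_\nu^2\le\sum_iw_i(Ty)(x_i)^2\le\sum_iw_iy_i^2.$$
This gives (b). Let $e$ be the residual of the $L^2(\nu)$-projection of $f$ onto $W$. The same inequality gives $\mathbb E\|Te\|_\nu^2\le6\|e\|_\nu^2$. Since $\|Tf-f\|_\nu^2=\|Te\|_\nu^2+\|e\|_\nu^2$, part (c) follows. ∎

### C.2 Proof of Lemma 2

Put $\delta_i=g_i-f_0$ and $\omega_i=\max\{1,\|\Sigma_i\|_{\rm op}\}\le\pi_i^3\tau_i$. We have
$$\langle\hat g_i-y,\hat g_i'-y\rangle=\|z_0\|^2+\|\delta_i\|^2+E_i,$$
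where
$$E_i=\langle\delta_i,z_i+z_i'-2z_0\rangle+\langle z_i,z_i'\rangle-\langle z_i+z_i',z_0\rangle.$$
The terms of $E_i$ are centered and uncorrelated, so
$$\mathbb EE_i^2\le\frac{6\omega_i\|\delta_i\|^2}{n\pi_i}+\frac{3\omega_i\operatorname{tr}\Sigma_i}{n^2\pi_i^2}\le\pi_i\Big(\frac{6\|\delta_i\|^2\tau_i}{n}+\frac{3\tau_i^2}{n^2}\Big).$$
Let $J_i=\|\delta_i\|^2+1200\tau_i/n$. Chebyshev's inequality gives $\mathbb P(|E_i|>J_i/2)\le\pi_i/100$. The term $\|z_0\|^2$ is common to all candidates. By a union bound, $J_{\hat\imath}\le3\min_iJ_i$ with probability at least $0.99$. ∎

### C.3 Proof of Theorem 3

**Step 1: Covariances.** The budget condition gives $f\in\mathcal H_\star\subseteq W$, so every call to $\mathsf{FIT}$ is unbiased for $f$. Let $T$ be the map of a call whose design dominates $\pi\nu_j$. Lemma 1(b) gives $\|\Pi_jTy\|_{\nu_j}^2\le6|y|^2/(\pi N)$ for all $y$. In $\mu$-orthonormal coordinates, this is equivalent to
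$$(\Pi_jT)(\Pi_jT)^*\preceq\frac{6}{\pi N}\,A_{U_j}(\nu_j)^{-1}=\frac{6\,\Sigma_j}{\pi N}.\tag{5}$$
In Round 1, (5) holds with $\pi=\pi_j$. Also $\nu\ge\mu/2$, so $y$ has covariance at most $12I/N$. Since $\sum_j\pi_j\le1$, Lemma 2 applies with $f_0=f$ and $g_j=\Pi_jf$.

**Step 2: Selection.** The definition of $\nu_j$ gives $\|\Sigma_j\|_{\rm op}\le2$ and $\operatorname{tr}\Sigma_j\le2^{j+1}$. Hence $\tau_j\le C2^j$. For $j=\lceil\log_2\rho_\star\rceil$, nestedness gives $U_j\supseteq\mathcal H_\star$, so $g_j=f$. With probability at least $0.99$, therefore,
$$\|g_{\hat\jmath}-f\|^2+\tau_{\hat\jmath}/n\le C\rho_\star/n.$$

**Step 3: Estimation.** Given Round 1, the output has mean $g_{\hat\jmath}$. By (5) with $\pi=1$, its total variance is at most $6\tau_{\hat\jmath}/N$. Markov's inequality finishes the proof. ∎

## D OMITTED PROOFS FOR SECTIONS 5 AND 6

### D.1 Proof of Lemma 3

Write $\delta_m=g_m-f_0$, $b=\|\delta_\star\|$ and $\gamma=s\eta$. We first control the filter and the quadratic objective. We then compare the minimizer with a leave-one-out version that does not depend on the noise of learner $\star$.

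**Step 1: The filter.** Let $u=\log(2s/\varepsilon)\ge1$. By (3), each of $V$, $vu$ and $v_0u$ is at most $r^2=\varepsilon\eta^2/v_0$. Apply Lemma 4 to each $\tilde g_m$, and the scalar sub-Gaussian tail bound to the independent sample $\tilde y$. With probability at least $1-\varepsilon$, all $m\in S$ satisfy
$$\|\tilde g_m-g_m\|\le3r,\qquad\langle\tilde y-f_0,\tilde g_m-\tilde g_\star\rangle\le2r\|\tilde g_m-\tilde g_\star\|.$$
Put $w=\tilde g_{\hat m}-\tilde g_\star$. The choice of $\hat m$ gives
$$\|w\|^2\le2\langle w,\tilde y-\tilde g_\star\rangle\le2\|w\|(b+5r).$$
Thus $\|w\|\le2b+10r$ and $\|\delta_{\hat m}\|\le3b+16r$.

If $b>r$, the candidate $e_{\hat m}$ satisfies the claim. Otherwise $\star\in F$, and $\|\delta_m\|\le37r$ for all $m\in F$. We consider this second case and condition on $\tilde y$ and all $\tilde g_m$. The remaining samples are independent of these.

**Step 2: The quadratic form.** Let $z_m=\hat g_m-g_m$, $z_m'=\hat g_m'-g_m$ and $z_0=y-f_0$. Let $\Delta,Z,Z'$ be the operators on $\mathbb R^F$ with columns $\delta_m,z_m,z_m'$, and put $\bar Z=(Z+Z')/2$. Define a norm $N$, a symmetric bilinear form $\beta$ and a linear form $\ell$ by
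$$N(p)^2=\|\Delta p\|^2+\gamma|p|^2,\qquad\ell(p)=\langle z_0,(\Delta+\bar Z)p\rangle,$$
$$\beta(p,q)=\tfrac12\langle(\Delta+Z)p,(\Delta+Z')q\rangle+\tfrac12\langle(\Delta+Z)q,(\Delta+Z')p\rangle+\gamma\,p^\top q.$$
On the hyperplane $\sum_mp_m=1$, the objective equals $\beta(p,p)-2\ell(p)+\|z_0\|^2$.

Let $\Pi$ project onto the range of $\Delta$. For a unit vector $p$, both $Zp$ and $Z'p$ are sub-Gaussian with trace parameter $V$ and norm parameter $v$. After applying $\Pi$, the trace parameter is at most $sv$.

Take a $1/4$-net of the unit sphere of $\mathbb R^F$ with at most $9^s$ points. An operator norm is at most twice the corresponding maximum over the net, or over pairs of net points (Vershynin, 2018, Section 4.4). Apply Lemma 4 with $u=s\alpha$, where $\alpha=5+\log(1/\varepsilon)$. By (3) and a union bound, with probability at least $1-6\varepsilon$,
$$\|\Pi Z\|_{\rm op}^2\le24\varepsilon\alpha\gamma,\qquad\|Z\|_{\rm op}^2\le8V+16\varepsilon\alpha\gamma,\qquad\|Z^*Z'\|_{\rm op}\le4(\sqrt{\varepsilon\alpha}+\varepsilon\alpha)\gamma,$$
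and the first two bounds also hold for $Z'$. For small $\varepsilon$, these imply the event $\mathcal E$ on which
$$\|\Pi Z\|_{\rm op},\|\Pi Z'\|_{\rm op}\le\frac{\sqrt\gamma}{100},\qquad\|Z\|_{\rm op}^2,\|Z'\|_{\rm op}^2\le8V+\gamma,\qquad\|Z^*Z'\|_{\rm op}\le\frac\gamma{100}.$$
Now $\beta(q,q)-N(q)^2=2\langle\Delta q,\bar Zq\rangle+\langle Zq,Z'q\rangle$. On $\mathcal E$, it follows that
$$\beta(q,q)\ge0.97N(q)^2\quad\text{for all }q.\tag{6}$$
The minimizer $p$ is then unique, and $\beta(p,h)=\ell(h)$ whenever $\sum_mh_m=0$.

**Step 3: Leaving out the noise of one learner.** Replace $z_\star$ and $z_\star'$ by zero, and mark the resulting objects with $\circ$. Zeroing a column cannot increase the norms above, so $\mathcal E\subseteq\mathcal E_\circ$. On $\mathcal E_\circ$, the form $\beta_\circ$ satisfies (6), and the modified objective has a unique minimizer $p^\circ$. Both $\mathcal E_\circ$ and $p^\circ$ are determined by variables independent of $(z_\star,z_\star')$.

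Write $N_\circ=N(p^\circ)$. Since $|p^\circ|^2\ge1/s$, we have $N_\circ\ge\sqrt\eta$. Define
$$\psi(q)=\tfrac12\langle z_\star,(\Delta+Z_\circ')q\rangle+\tfrac12\langle z_\star',(\Delta+Z_\circ)q\rangle,\qquad\zeta=\tfrac12\langle z_0,z_\star+z_\star'\rangle.$$
By (3) and Step 1,
$$\mathbb E\sum_{m\in F}\ell_\circ(e_m)^2\le sv_0(37^2r^2+V)\le C\varepsilon\gamma\eta,\qquad\mathbb E\,\ell_\circ(e_\star)^2\le\varepsilon\eta b^2,\qquad\mathbb E\zeta^2\le\varepsilon\eta^2.$$
On $\mathcal E_\circ$, taking expectation over $(z_\star,z_\star')$ alone gives
$$\mathbb E\,\psi(p^\circ)^2\le v(1+8V/\gamma)N_\circ^2\le9\varepsilon\eta N_\circ^2.$$
By Markov's inequality, with probability at least $1-C\varepsilon$, the event $\mathcal E$ holds together with
$$|\ell_\circ(p^\circ)|\le\sqrt\eta N_\circ,\quad|\ell_\circ(e_\star)|\le bN_\circ,\quad|\zeta|\le\sqrt\eta N_\circ,\quad|\psi(p^\circ)|\le\sqrt\eta N_\circ.\tag{7}$$
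The first bound uses Cauchy–Schwarz and $\sqrt\gamma|p^\circ|\le N_\circ$. The rest of the proof is deterministic on this event.

**Step 4: The optimality condition.** We have $\beta_\circ(p^\circ,p^\circ-e_\star)=\ell_\circ(p^\circ-e_\star)$. Since $\Pi\delta_\star=\delta_\star$,
$$\beta_\circ(p^\circ,e_\star)=\langle\delta_\star,(\Delta+\bar Z_\circ)p^\circ\rangle+\gamma p_\star^\circ\le1.01\,bN_\circ+\gamma|p_\star^\circ|.$$
Combining this with (6) and (7) gives
$$0.97N_\circ^2\le(2.01\,b+\sqrt\eta)N_\circ+\gamma|p_\star^\circ|.\tag{8}$$

**Step 5: Stability.** Let $h=p-p^\circ$. The optimality conditions of $p$ and $p^\circ$ give
$$\begin{aligned}\beta(h,h)&=(\ell-\ell_\circ)(h)-(\beta-\beta_\circ)(p^\circ,h)\\&=h_\star\zeta-h_\star\psi(p^\circ)-p_\star^\circ\psi(h)-p_\star^\circ h_\star\langle z_\star,z_\star'\rangle.\end{aligned}$$
On $\mathcal E$, we have $|\psi(h)|\le0.02\sqrt\gamma N(h)$ and $|\langle z_\star,z_\star'\rangle|\le0.01\gamma$. Also $|h_\star|\le N(h)/\sqrt\gamma$. Using (6), (7) and $\eta/\gamma=1/s$, we obtain
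$$N(h)\le2.1N_\circ/\sqrt s+0.04\sqrt\gamma\,|p_\star^\circ|.\tag{9}$$
In particular, $N(p)\le N_\circ+N(h)\le3.2N_\circ$.

**Step 6: Conclusion.** Suppose $\star\notin S'$. Then
$$\sqrt\gamma|p_\star|\le\sqrt{2/s}\,N(p)\le4.6N_\circ/\sqrt s.$$
Since $\sqrt\gamma|p_\star^\circ|\le\sqrt\gamma|p_\star|+N(h)$, inequality (9) gives $\sqrt\gamma|p_\star^\circ|\le7N_\circ/\sqrt s$. Equivalently, $\gamma|p_\star^\circ|\le7\sqrt\eta N_\circ$. Substituting into (8) yields $N_\circ\le9(b+\sqrt\eta)$. Finally, $|p|_1^2\le s|p|^2$, so
$$\|g_p-f_0\|^2+\eta|p|_1^2\le N(p)^2\le C(b^2+\eta).\qquad∎$$

### D.2 Proof of Theorem 5

Let $n$ denote the parameter of Algorithm 3. Let $\star$ minimize the bound in the theorem, let $j$ be its group, and put
$$B=\|g_\star-f\|^2+R_j/n.$$
Since $\rho_j\le2\bar\rho_\star$, it suffices to prove an error bound of $CB$ and then count labels.

**Step 1: Group sizes.** For any group $i$, the quantity $M^2\rho_i^2/R_i^3$ equals $\sqrt{M\rho_i}$ if $\rho_i\le M$, and $M^2/\rho_i$ otherwise. Each such value is at most $M$, and their sum is at most $5.5M$. Thus $s_i\le4M$ and $\sum_is_i\le13M$.

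At the start of phase $k$, group $i$ has at most $s_i2^{-k}$ survivors. It is empty after phase $\log_2s_i$. Every executed phase therefore has $2^k\le4M$, and there are $O(\log(2M))$ rounds.

**Step 2: The reference learner and trimming.** Since $g_\star\in W$, Lemma 1(c) and Markov's inequality give $\|f_0-f\|^2\le700B$ with probability at least $0.99$.

Given $y_0$, the trimmed learner $m$ satisfies (1) with covariance $(I-Q_m)\Sigma_m(I-Q_m)$ and mean
$$f_0+(I-Q_m)(g_m-f_0)+Q_m(y_0-f_0).$$
The rank of $Q_\star$ is at most $R_j$, so $\mathbb E\|Q_\star(y_0-f_0)\|^2\le R_j/n$. Except with a further probability $0.01$, the trimmed mean of $\star$ is within squared distance $CB$ of $f_0$.

Condition on a reference learner and a sample $y_0$ with these two properties. From now on, $g_m$ and $\Sigma_m$ refer to the trimmed learners. In group $j$, we have $\operatorname{tr}\Sigma_m\le\rho_j$ and $\|\Sigma_m\|_{\rm op}\le\rho_j/R_j\le1$.

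**Step 3: A good candidate is stored.** In phase $k$ of group $j$, we may take
$$V=2^{-3k/4}M\rho_j/n,\qquad v=V/R_j,\qquad v_0=2^{k/4}/n.$$
The inequalities $M\rho_j\le R_j^2$ and $M^2\rho_j^2\le s_jR_j^3$ give
$$\frac v\eta\le\frac{2^{-3k/4}}K,\qquad\frac{Vv}{s\eta^2}\le\frac{2^{-k/2}}{K^2},\qquad\frac{Vv_0}{\eta^2}\le\frac{2^{-k/2}}{K^2}.$$
Since $R_j\ge\sqrt M$ and $2^k\le4M$, we also have
$$\frac{v_0\log(2s/\varepsilon)}{\varepsilon\eta}\le\frac{(4M)^{3/8}\log(8M/\varepsilon_0)}{\varepsilon_0K\sqrt M}.$$
First choose $\varepsilon_0$ small enough that Lemma 3 applies and its failure probabilities $C\varepsilon_02^{-k/8}$ sum to at most $0.01$. Then choose $K\ge1$, depending only on $\varepsilon_0$, so that (3) holds for all $M$ and all executed phases.

Apply Lemma 3, conditionally on the past, in each phase that $\star$ enters. Learner $\star$ is eventually discarded. Hence, with probability at least $0.99$, some stored candidate $q$ of group $j$ satisfies
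$$\|g_q-f_0\|^2+|q|_1^2R_j/n\le CB.\tag{10}$$

**Step 4: Validation and output.** The stored weights sum to at most $\frac2{200}(1-2^{-1/6})^{-2}<1$. By (2), the candidate in (10) has $\operatorname{tr}\Sigma_q\le|q|_1^2\rho_j$ and $\|\Sigma_q\|_{\rm op}\le|q|_1^2$, where $|q|_1\ge1$. Its weight satisfies
$$\pi^{-3}\le C2^{(j+k)/2}\le C\sqrt{M\rho_j}.$$
Thus $\tau_q\le C|q|_1^2R_j$. By Lemma 2, with probability at least $0.99$, the selected mixture $\hat q$ satisfies
$$\|g_{\hat q}-f_0\|^2+\operatorname{tr}\Sigma_{\hat q}/n\le CB.$$
By Markov's inequality, the final run has $\|\hat f-g_{\hat q}\|^2\le100\operatorname{tr}\Sigma_{\hat q}/n$ with probability at least $0.99$. The five failure probabilities total at most $0.05$. Outside these failures, the triangle inequality gives $\|\hat f-f\|^2\le CB$.

**Step 5: Label count.** In phase $k$, the total effort of the learners is at most
$$3\sum_is_i2^{-k}\cdot2^{3k/4}n/M\le39\cdot2^{-k/4}n.$$
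The reference effort is $12\cdot2^{-k/4}n$. Rounding to whole repetitions adds $O(ML)$ labels per phase.

Trimming, validation and the final run have total effort $O(n)$. The supports of the stored mixtures have total size $O(M\log(2M))$, so rounding in these steps adds $O(ML\log(2M))$ labels. The overall count is always at most $C(n+ML\log(2M))$. Taking $n$ to be a small constant fraction of the budget proves the theorem. ∎

### D.3 Proof of Theorem 4

Let $\lambda_m$ be an optimal design of $\mathcal H_m$. The learner given by Lemma 1 has size at most $12d$. As in (5), Lemma 1(b) gives $\Sigma_m\preceq6A_{\mathcal H_m}(\lambda_m)^{-1}$, so $\operatorname{tr}\Sigma_m\le6\rho(\mathcal H_m)$. Lemma 1(a) gives $g_\star=f$. The claim follows from Theorem 5. ∎
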